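\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bbS}{\mathbb{S}}
\newcommand{\mA}{\bm{A}}
\newcommand{\mB}{\bm{B}}
\newcommand{\mC}{\bm{C}}
\newcommand{\mD}{\bm{D}}
\newcommand{\mI}{\bm{I}}
\newcommand{\mL}{\bm{L}}
\newcommand{\mQ}{\bm{Q}}
\newcommand{\mS}{\bm{S}}
\newcommand{\mT}{\bm{T}}
\newcommand{\mW}{\bm{W}}
\newcommand{\Exp}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\inner}[2]{\left\langle #1,#2\right\rangle}
\DeclareMathOperator{\Diag}{Diag}

\title{Det-CGD in One Induction: A Short Convergence Proof\\ for Compressed Gradient Descent with Matrix Stepsizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

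\begin{document}
\maketitle

\begin{abstract}
This paper gives a simpler proof of the main theorem of Li, Karagulyan and Richt\'arik on compressed gradient descent with a matrix stepsize (det-CGD) for non-convex matrix-smooth objectives. We regard their two algorithms as one gradient method with a random stepsize matrix, and we argue by induction on the horizon, removing the first step of the run. The proof is a single chain of inequalities at a deterministic point. It uses no lemma and no telescoping sum, and it gives the same constant under weaker hypotheses. We then turn to the distributed setting, where the single-node theorem itself bounds the compression error, and the choice of one index replaces the usual exponentially weighted summation. Both distributed theorems follow, with $1+K\lambda_{\mD}/n$ in place of the factor $(1+\lambda_{\mD}/n)^K$.
\end{abstract}

\section{Introduction}

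Training a modern learning model usually means minimizing a non-convex function of many variables. Global minimizers are out of reach in general, so a method is judged by how quickly it makes the gradient small. The proofs of such guarantees are adapted again for each new variant of a method, which makes it useful to have them in their simplest form.

We study the problem
\begin{equation*}
  \min_{x\in\R^d} f(x)
\end{equation*}
for a differentiable, possibly non-convex, objective $f:\R^d\to\R$ that has a finite lower bound.

\begin{assumption}\label{ass:inf}
  The number $f^{\inf}\in\R$ satisfies $f\geq f^{\inf}$ on $\R^d$.
\end{assumption}

When gradients are expensive to transmit, compressed gradient descent \citep{khirirat2018} moves along a cheaper random approximation of $\nabla f(x)$. If the approximation has the form $\mS\nabla f(x)$, the random matrix $\mS$ is called a sketch. For instance, $\mS$ may keep a few random coordinates and rescale them. \citet{li2023detcgd} combined sketches with a matrix stepsize $\mD$, so that the method can adapt to curvature that varies with the direction. The curvature is described as follows.

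\begin{assumption}[Matrix smoothness]\label{ass:smooth}
  For a symmetric positive semi-definite matrix $\mL$ and all $x,u\in\R^d$,
  \begin{equation}\label{eq:smooth}
    f(x-u)\leq f(x)-\inner{\nabla f(x)}{u}+\tfrac12\inner{\mL u}{u}.
  \end{equation}
\end{assumption}

Their main theorem says that, for each of two algorithms, the expected squared $\mD$-norms of the gradients along the run add up to at most $2(f(x^0)-f^{\inf})$. We prove this by one short induction, and then derive their other convergence theorems with its help.

\subsection{Related work}

The closest work is \citet{li2023detcgd}, to which the algorithms, the stepsize conditions and the theorems reproved here are due. We use the numbering of its arXiv preprint. The proof given there is the simplest earlier proof of the main theorem that we know. It follows the scheme of \citet{ghadimi2013}: establish a conditional descent inequality, turn it into a recursion for the expected objective, and telescope. The stepsize conditions are a matrix counterpart of the strong growth condition \citep{vaswani2019}.

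The distributed analysis in \citet{li2023detcgd} adapts that of \citet{khaled2020}, who handle noise that grows with the objective by a weighting technique of \citet{stich2019}. The resulting bound is restated, with its exponential factor, in the sequel on variance reduction \citep{li2023vr}. \citet{kawamoto2025} study the same noise model for general sequences of scalar stepsizes.

Matrix smoothness was used to design compressors by \citet{safaryan2021}. More recently, \citet{omiya2026} analyzed sketched methods that adapt to an unknown smoothness matrix. Both works concern convex objectives.

The two devices that we use are classical. Induction through the first step is the textbook way to show that a non-negative supersolution dominates the expected total cost of a Markov chain \citep[Section 4.2]{norris1997}; see also the comparison theorem in \citet[Chapter 14]{meyn1993}. Looking at the first iteration that fails to make a prescribed amount of progress is a familiar step in complexity proofs for descent methods. We carry out both arguments in full, and no proof below relies on a result from these references.

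\subsection{Contributions}

\begin{itemize}
  \item In Section~\ref{sec:algs} we write both det-CGD algorithms as one iteration, and both stepsize conditions as one condition.
  \item In Section~\ref{sec:main} we obtain Theorem 1 of \citet{li2023detcgd} at full strength. The whole proof is the induction in Appendix~\ref{app:single}. It does not need the sketches to be positive semi-definite or the stepsize to be invertible. The layer-wise theorem follows in Section~\ref{sec:layer}.
  \item In Section~\ref{sec:dist} we obtain their two distributed theorems together, in a sharper form and without auxiliary lemmas or weights. Table~\ref{tab:compare} compares the arguments.
\end{itemize}

\subsection{Preliminaries}

The symbols $\bbS^d_+$ and $\bbS^d_{++}$ stand for the symmetric positive semi-definite and positive definite $d\times d$ matrices, and $\preceq$ is the semi-definite order. For $\mQ\in\bbS^d_+$ we put $\norm{x}_{\mQ}^2:=x^\top\mQ x$, and $\lambda_{\max}(\mQ)$ is the top eigenvalue. We write $\mI_d$ for the identity and $\Diag(\cdot)$ for a block-diagonal matrix. The starting point $x^0$ is deterministic, and matrix expectations that occur in a hypothesis are understood to be finite. Throughout,
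\begin{equation*}
  V(x):=2\left(f(x)-f^{\inf}\right).
\end{equation*}

\section{The algorithms}\label{sec:algs}

Given a stepsize $\mD\in\bbS^d_{++}$, the two methods of \citet{li2023detcgd} are
\begin{align}
  x^{k+1}&=x^k-\mD\mS^k\nabla f(x^k), \tag{det-CGD1}\label{eq:alg1}\\
  x^{k+1}&=x^k-\mT^k\mD\nabla f(x^k). \tag{det-CGD2}\label{eq:alg2}
\end{align}

\begin{assumption}\label{ass:sketch}
  Each of the sequences $(\mS^k)_{k\geq0}$ and $(\mT^k)_{k\geq0}$ is i.i.d., takes values in $\bbS^d_+$ and has mean $\mI_d$.
\end{assumption}

\citet{li2023detcgd} observe that the substitution $\mT^k=\mD\mS^k\mD^{-1}$ turns one method into the other, but they keep the two apart because it destroys the symmetry of the sketch. For the analysis, only the product of the sketch and the stepsize matters. We therefore consider
\begin{equation}\label{eq:alg}
  x^{k+1}=x^k-\mA^k\nabla f(x^k),
\end{equation}
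where $\mA^0,\mA^1,\ldots$ are independent copies of a random $d\times d$ matrix $\mA$, which need not be symmetric. The choice $\mA^k=\mD\mS^k$ gives \ref{eq:alg1}, and $\mA^k=\mT^k\mD$ gives \ref{eq:alg2}.

\section{Main results}\label{sec:main}

The stepsize conditions of \citet{li2023detcgd} for the two methods are
\begin{align}
  \Exp{\mS^k\mD\mL\mD\mS^k}&\preceq\mD, \label{eq:cond1}\\
  \Exp{\mD\mT^k\mL\mT^k\mD}&\preceq\mD. \label{eq:cond2}
\end{align}
In each case the matrix inside the expectation is $(\mA^k)^\top\mL\mA^k$, and Assumption~\ref{ass:sketch} gives $\Exp{\mA^k}=\mD$. Hence both are instances of
\begin{equation}\label{eq:cond}
  \Exp{\mA}=\mD,\qquad \Exp{\mA^\top\mL\mA}\preceq\mD.
\end{equation}

\begin{theorem}\label{thm:main}
  Let $f$ satisfy Assumptions~\ref{ass:inf} and~\ref{ass:smooth}, and let \eqref{eq:cond} hold with $\mD\in\bbS^d_+$. For every $x^0\in\R^d$ and $K\geq1$, the iterates of \eqref{eq:alg} obey
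  \begin{equation}\label{eq:main}
    \frac1K\sum_{k=0}^{K-1}\Exp{\norm{\nabla f(x^k)}_{\mD}^2}\leq\frac{2\left(f(x^0)-f^{\inf}\right)}{K}.
  \end{equation}
  In particular, under Assumption~\ref{ass:sketch} this bound holds
  \begin{itemize}
    \item[i)] for \ref{eq:alg1} with any stepsize satisfying \eqref{eq:cond1};
    \item[ii)] for \ref{eq:alg2} with any stepsize satisfying \eqref{eq:cond2}.
  \end{itemize}
\end{theorem}

Items i) and ii) together are Theorem 1 of \citet{li2023detcgd}. The proof is in Appendix~\ref{app:single}. Its idea is to establish the bound for all starting points at once. A run of length $K+1$ is one step followed by a fresh run of length $K$, to which the induction hypothesis applies. What remains involves one fixed vector and one random matrix, and it comes down to
\begin{equation*}
  \mD-2\,\Exp{\mA}+\Exp{\mA^\top\mL\mA}\preceq 0,
\end{equation*}
which is immediate from \eqref{eq:cond}. The sequence $\Exp{f(x^k)}$ is never introduced, so there is no recursion to derive or sum, and no need to check that its terms are finite before cancelling them.

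For $\mD\in\bbS^d_{++}$, dividing \eqref{eq:main} by $\det(\mD)^{1/d}$ gives the normalized bound after which the algorithms are named:
\begin{equation}\label{eq:det}
  \frac1K\sum_{k=0}^{K-1}\Exp{\norm{\nabla f(x^k)}_{\mD/\det(\mD)^{1/d}}^2}\leq\frac{2\left(f(x^0)-f^{\inf}\right)}{\det(\mD)^{1/d}\,K}.
\end{equation}

\section{The layer-wise structure}\label{sec:layer}

In this section the variables are split into $\ell$ layers of sizes $d_1,\ldots,d_\ell$, and the subscript $j$ refers to a layer. When all matrices are block-diagonal, \eqref{eq:cond1} can be checked one layer at a time. This yields Theorem 2 of \citet{li2023detcgd} by their own reduction, which we include in Appendix~\ref{app:layer} for completeness.

\begin{theorem}\label{thm:layer}
  Let Assumptions~\ref{ass:inf}--\ref{ass:sketch} hold with $\mL=\Diag(\mL_1,\ldots,\mL_\ell)$ and $\mS^k=\Diag(\mS^k_1,\ldots,\mS^k_\ell)$. For each layer $j$, take $\mW_j\in\bbS^{d_j}_{++}$ and $\gamma_j>0$ with
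  \begin{equation}\label{eq:gamma}
    \gamma_j\,\lambda_{\max}\left(\Exp{\mW_j^{-1/2}\mS_j^k\mW_j\mL_j\mW_j\mS_j^k\mW_j^{-1/2}}\right)\leq1.
  \end{equation}
  Then \ref{eq:alg1} with $\mD=\Diag(\gamma_1\mW_1,\ldots,\gamma_\ell\mW_\ell)$ satisfies \eqref{eq:det}.
\end{theorem}

\section{Distributed setting}\label{sec:dist}

Now let $f=\frac1n\sum_{i=1}^nf_i$, where $f_i$ is held by client $i$.

\begin{assumption}\label{ass:clients}
  For every $i$, the function $f_i$ is differentiable, has a lower bound $f_i^{\inf}\in\R$, and satisfies \eqref{eq:smooth} with a matrix $\mL_i\in\bbS^d_+$.
\end{assumption}

Every client uses its own sketch, and the server averages the results:
\begin{equation}\label{eq:dist}
  x^{k+1}=x^k-\frac1n\sum_{i=1}^n\mA_i^k\nabla f_i(x^k).
\end{equation}
Here the $\mA_i^k$ are copies of $\mA$, independent over both $i$ and $k$. Distributed \ref{eq:alg1} has $\mA_i^k=\mD\mS_i^k$, and distributed \ref{eq:alg2} has $\mA_i^k=\mT_i^k\mD$. Put
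\begin{gather*}
  \mC:=\Exp{(\mA-\mD)^\top\mL(\mA-\mD)},\qquad
  \lambda_{\mD}:=\max_i\lambda_{\max}\left(\mL_i^{1/2}\mC\mL_i^{1/2}\right),\\
  \Delta^{\inf}:=f^{\inf}-\frac1n\sum_{i=1}^nf_i^{\inf}.
\end{gather*}
For the two methods, $\mC$ equals
\begin{equation*}
  \Exp{(\mS_i^k-\mI_d)\mD\mL\mD(\mS_i^k-\mI_d)}
  \quad\text{and}\quad
  \Exp{\mD(\mT_i^k-\mI_d)\mL(\mT_i^k-\mI_d)\mD},
\end{equation*}
respectively. Thus $\lambda_{\mD}$ is exactly the constant in Theorem 3, respectively Theorem 4, of \citet{li2023detcgd}.

\begin{theorem}\label{thm:dist}
  Let Assumptions~\ref{ass:inf}, \ref{ass:smooth} and~\ref{ass:clients} hold. Suppose that $\Exp{\mA}=\mD\in\bbS^d_+$, that $\mC$ is finite, and that $\mD\mL\mD\preceq\mD$. For every $K\geq1$, the iterates of \eqref{eq:dist} obey
  \begin{equation}\label{eq:distbound}
    \min_{0\leq k\leq K-1}\Exp{\norm{\nabla f(x^k)}_{\mD}^2}
    \leq\frac{2\left(1+K\lambda_{\mD}/n\right)\left(f(x^0)-f^{\inf}\right)}{K}+\frac{2\lambda_{\mD}\Delta^{\inf}}{n}.
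  \end{equation}
\end{theorem}

Since $1+K\lambda_{\mD}/n\leq(1+\lambda_{\mD}/n)^K$, dividing \eqref{eq:distbound} by $\det(\mD)^{1/d}$ gives both distributed theorems of \citet{li2023detcgd}.

The proof, in Appendix~\ref{app:dist}, rests on two observations. First, a multiple of the variance matrix $\mC$ is an admissible stepsize for every $f_i$. Theorem~\ref{thm:main} with $K=1$ therefore bounds the compression error, and this is why we allowed singular stepsizes there. Second, it suffices to examine the first iteration at which the expected objective drops by at most $(f(x^0)-f^{\inf})/K$. Up to that iteration the expected objective has only decreased, so the bound on the noise has not grown.

\begin{corollary}\label{cor:dist}
  In the setting of Theorem~\ref{thm:dist}, let $\mD\in\bbS^d_{++}$ and $\varepsilon>0$ satisfy
  \begin{equation*}
    \lambda_{\mD}\leq\frac nK,\qquad
    4\lambda_{\mD}\Delta^{\inf}\leq n\varepsilon^2\det(\mD)^{1/d},\qquad
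    K\geq\frac{8\left(f(x^0)-f^{\inf}\right)}{\det(\mD)^{1/d}\,\varepsilon^2}.
  \end{equation*}
  Then $\Exp{\norm{\nabla f(x^k)}^2_{\mD/\det(\mD)^{1/d}}}\leq\varepsilon^2$ for some $k<K$.
\end{corollary}

This is Corollary 1 of \citet{li2023detcgd} with $8$ in place of $12$.

\begin{table}[t]
  \centering\small
  \caption{What the proofs use. The upper part concerns the single-node theorem and the lower part the distributed theorems.}
  \label{tab:compare}
  \medskip
  \begin{tabular}{lll}
    \toprule
    & \citet{li2023detcgd} & This paper\\
    \midrule
    Smoothness computations & one per algorithm & one\\
    Point where they are made & random iterate $x^k$ & deterministic point $x$\\
    Auxiliary recursion & for $\Exp{f(x^k)}-f^{\inf}$ & none\\
    Passage to $K$ steps & telescope, drop the last term & induction hypothesis\\
    \midrule
    Smoothness computations & one per algorithm & one\\
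    Auxiliary results & five lemmas & Theorem~\ref{thm:main} with $K=1$\\
    Inverses of the $\mL_i$ & used & not used\\
    Passage to $K$ steps & exponentially weighted sum & choice of one index\\
    \bottomrule
  \end{tabular}
\end{table}

\section{Conclusion}

\subsection{Limitations}

The original single-node proof is already elementary, and ours draws on the same analytic fact, namely \eqref{eq:smooth} averaged over one step. The saving there lies in removing the case distinction and the recursion built around that fact. It is larger in the distributed setting, where there was more to remove.

The linear factor in \eqref{eq:distbound} is a byproduct, and the weighted argument can also be made to give it. With $a=\lambda_{\mD}/n>0$, summing the geometric weights exactly replaces $(1+a)^K/K$ by $a+a/((1+a)^K-1)$, which is at most $a+1/K$. Our point is that the weights can be dispensed with.

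\subsection{Future work}

The variance-reduced methods of \citet{li2023vr} carry a gradient estimator along with the iterate. It would be interesting to see whether an induction over this larger state shortens their analysis as well.

\begin{thebibliography}{99}

\bibitem[Ghadimi and Lan(2013)]{ghadimi2013}
S.~Ghadimi and G.~Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. \emph{SIAM Journal on Optimization}, 23(4):2341--2368, 2013.

\bibitem[Kawamoto and Iiduka(2025)]{kawamoto2025}
Y.~Kawamoto and H.~Iiduka. Convergence analysis of SGD under expected smoothness. arXiv:2510.20608.

\bibitem[Khaled and Richt\'arik(2020)]{khaled2020}
A.~Khaled and P.~Richt\'arik. Better theory for SGD in the nonconvex world. arXiv:2002.03329.

\bibitem[Khirirat et~al.(2018)]{khirirat2018}
S.~Khirirat, H.~R. Feyzmahdavian and M.~Johansson. Distributed learning with compressed gradients. arXiv:1806.06573.

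\bibitem[Li et~al.(2023a)]{li2023detcgd}
H.~Li, A.~Karagulyan and P.~Richt\'arik. Det-CGD: Compressed gradient descent with matrix stepsizes for non-convex optimization. arXiv:2305.12568. Also in \emph{ICLR}, 2024.

\bibitem[Li et~al.(2023b)]{li2023vr}
H.~Li, A.~Karagulyan and P.~Richt\'arik. Variance reduced distributed non-convex optimization using matrix stepsizes. arXiv:2310.04614.

\bibitem[Meyn and Tweedie(1993)]{meyn1993}
S.~P. Meyn and R.~L. Tweedie. \emph{Markov Chains and Stochastic Stability}. Springer, 1993.

\bibitem[Norris(1997)]{norris1997}
J.~R. Norris. \emph{Markov Chains}. Cambridge University Press, 1997.

\bibitem[Omiya et~al.(2026)]{omiya2026}
G.~Omiya, P.-L. Poirion and A.~Takeda. Randomized subspace gradient descent without smoothness information: Adapting to matrix smoothness. arXiv:2612.46709.

\bibitem[Safaryan et~al.(2021)]{safaryan2021}
M.~Safaryan, F.~Hanzely and P.~Richt\'arik. Smoothness matrices beat smoothness constants: Better communication compression techniques for distributed optimization. arXiv:2102.07245.

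\bibitem[Stich(2019)]{stich2019}
S.~U. Stich. Unified optimal analysis of the (stochastic) gradient method. arXiv:1907.04232.

\bibitem[Vaswani et~al.(2019)]{vaswani2019}
S.~Vaswani, F.~Bach and M.~Schmidt. Fast and faster convergence of SGD for over-parameterized models and an accelerated perceptron. In \emph{AISTATS}, 2019.

\end{thebibliography}

\appendix
\part*{Appendix}

\section{Single node case}\label{app:single}

\subsection{Proof of Theorem~\ref{thm:main}}

Let $U_K(x):=\sum_{k=0}^{K-1}\Exp{\norm{\nabla f(x^k)}_{\mD}^2}\in[0,\infty]$ for the run of \eqref{eq:alg} started at $x^0=x$. We show by induction on $K$ that $U_K\leq V$ on $\R^d$, which is \eqref{eq:main} multiplied by $K$.

Assumption~\ref{ass:inf} gives $U_0=0\leq V$. Suppose that $U_K\leq V$, fix $x$, and put $g=\nabla f(x)$. Then
\begin{align*}
  U_{K+1}(x)
  &=g^\top\mD g+\Exp{U_K(x-\mA g)} &&\text{(first step)}\\
  &\leq g^\top\mD g+\Exp{V(x-\mA g)} &&\text{(induction)}\\
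  &\leq V(x)+g^\top\left(\mD-2\,\Exp{\mA}+\Exp{\mA^\top\mL\mA}\right)g &&\text{(\eqref{eq:smooth} with $u=\mA g$)}\\
  &\leq V(x). &&\text{(by \eqref{eq:cond})}
\end{align*}
The first line is Tonelli's theorem: $x^1,x^2,\ldots$ is a run started at $x-\mA^0g$ and driven by the i.i.d.\ matrices $\mA^1,\mA^2,\ldots$, which are independent of $\mA^0$. Items i) and ii) are the cases $\mA^k=\mD\mS^k$ and $\mA^k=\mT^k\mD$. \qed

\section{Layer-wise case}\label{app:layer}

\subsection{Proof of Theorem~\ref{thm:layer}}

By \eqref{eq:gamma}, the expectation appearing there is $\preceq\gamma_j^{-1}\mI_{d_j}$. Multiplying on the left and on the right by $\gamma_j\mW_j^{1/2}$ gives
\begin{equation*}
  \Exp{\mS_j^k(\gamma_j\mW_j)\mL_j(\gamma_j\mW_j)\mS_j^k}\preceq\gamma_j\mW_j.
\end{equation*}
This is the $j$-th block of \eqref{eq:cond1}, both sides of which are block-diagonal. So Theorem~\ref{thm:main} applies, and \eqref{eq:det} follows. \qed

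\section{Distributed case}\label{app:dist}

\subsection{Proof of Theorem~\ref{thm:dist}}

Write $a=\lambda_{\mD}/n\geq0$. Fix $x\in\R^d$, and put $g_i=\nabla f_i(x)$ and $g=\nabla f(x)$.

\paragraph{The compression error.}
Let $t>\lambda_{\mD}$ and $\mB=\mC^{1/2}\mL_i^{1/2}$. The matrices $\mB\mB^\top$ and $\mB^\top\mB$ have the same eigenvalues, so $\mC^{1/2}\mL_i\mC^{1/2}\preceq t\mI_d$, and hence $(\mC/t)\mL_i(\mC/t)\preceq\mC/t$. Thus Theorem~\ref{thm:main} applies to $f_i$, with the deterministic matrix $\mC/t$ in the roles of both $\mA$ and $\mD$. Taking $K=1$ and starting point $x$, and letting $t\downarrow\lambda_{\mD}$, we get
\begin{equation}\label{eq:noise}
  \norm{g_i}_{\mC}^2\leq2\lambda_{\mD}\left(f_i(x)-f_i^{\inf}\right).
\end{equation}

\paragraph{One step.}
From $x$, iteration \eqref{eq:dist} moves to $x-u$, where $u=\mD g+\frac1n\sum_{i=1}^n(\mA_i^k-\mD)g_i$. The terms of the sum are independent and centered, so all cross terms in $\Exp{u^\top\mL u}$ vanish. By $\mD\mL\mD\preceq\mD$ and \eqref{eq:noise},
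\begin{equation*}
  \Exp{\norm{u}_{\mL}^2}=\norm{\mD g}_{\mL}^2+\frac1{n^2}\sum_{i=1}^n\norm{g_i}_{\mC}^2
  \leq\norm{g}_{\mD}^2+a\left(V(x)+2\Delta^{\inf}\right).
\end{equation*}
Since $\Exp{u}=\mD g$, inequality \eqref{eq:smooth} now gives
\begin{equation*}
  \norm{g}_{\mD}^2+\Exp{V(x-u)}\leq V(x)+a\left(V(x)+2\Delta^{\inf}\right).
\end{equation*}
The iterate $x^k$ is independent of $(\mA_1^k,\ldots,\mA_n^k)$, so we may integrate this inequality over the law of $x^k$. With $r_k:=\Exp{\norm{\nabla f(x^k)}_{\mD}^2}\geq0$ and $v_k:=\Exp{V(x^k)}\geq0$, the result is
\begin{equation}\label{eq:rec}
  r_k+v_{k+1}\leq v_k+a\left(v_k+2\Delta^{\inf}\right).
\end{equation}
In particular, every $v_k$ is finite.

\paragraph{The first slow step.}
The $K$ differences $v_k-v_{k+1}$, $0\leq k<K$, add up to at most $v_0$. Hence there is a first $k<K$ with $v_k-v_{k+1}\leq v_0/K$. All earlier differences are positive, so $v_k\leq v_0$. At this index, \eqref{eq:rec} yields
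\begin{equation*}
  r_k\leq\frac{v_0}{K}+a\left(v_0+2\Delta^{\inf}\right).
\end{equation*}
As $v_0=2(f(x^0)-f^{\inf})$, this proves \eqref{eq:distbound}. \qed

\subsection{Proof of Corollary~\ref{cor:dist}}

Divide \eqref{eq:distbound} by $\det(\mD)^{1/d}$. The first condition gives $1+K\lambda_{\mD}/n\leq2$, so by the third condition the first term is at most $\varepsilon^2/2$. By the second condition, so is the second term. \qed

\end{document}
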